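# The Square-Root Barrier: Tight Approximability of Non-Parametric Embedding Fine-Tuning for Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric fine-tuning moves the embeddings of $n$ data records so that more of $N$ labeled queries retrieve the right record. Zeighami, Wellmer and Parameswaran proved that finding the best such move, a problem called MaxA-EFT, is NP-hard. Results on halfspaces further rule out approximation factors below 2. We determine how well the problem can be approximated. *For every $\varepsilon>0$, MaxA-EFT is NP-hard to approximate within $N^{1/2-\varepsilon}$, and within $(1-\varepsilon)n$ whenever $n\le N^{1/2-\varepsilon}$. A polynomial-time algorithm attains the factor $\min\{n,\sqrt{2N}\}$.* The reduction is deterministic. It applies even when an arbitrarily small, norm-preserving change to the embeddings answers a $1-o(1)$ fraction of the queries. Both bounds extend to Recall@$k$, where the threshold is $\min\{n/k,\sqrt{N/k}\}$.

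## 1 Introduction

A dense retrieval system ranks data records by the inner products of their embeddings with a query embedding. Given labeled queries, one can improve the system by treating the record embeddings as free variables. Zeighami et al. (2024) formalized this as the Maximum Accuracy Embedding Fine-Tuning problem, MaxA-EFT, and proved it NP-hard (their Theorem 1). That theorem is one motivation for their NUDGE methods, which optimize a similarity surrogate within a bounded region.

Exact NP-hardness leaves open whether another efficient method could come close to the best accuracy. With two records the answer is known. The problem is then maximum agreement for halfspaces, whose optimal factor is 2 (Feldman et al., 2009; Guruswami and Raghavendra, 2009). Retrieval involves many records, however. To our knowledge, no NP-hardness factor above 2 was known for any number of records.

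We show that the optimal factor grows like $n$ until $n$ is about $\sqrt N$, and then stops growing. Below this point, no efficient method can guarantee noticeably more than a random ranking, even when almost every query can be answered. Above it, a matching algorithm has a better guarantee than random ranking and is essentially optimal. Table 1 summarizes the results.

| Setting | Earlier NP-hardness | NP-hardness here | Achieved in polynomial time |
|---|---|---|---|
| Fixed $n\ge2$ | $2-\varepsilon$ | $n-\varepsilon$ | $n$ |
| $2\le n\le N^{1/2-\varepsilon}$ | $2-\varepsilon$ | $(1-\varepsilon)n$ | $n$ |
| Unrestricted $n$ | $2-\varepsilon$ | $N^{1/2-\varepsilon}$ | $\sqrt{2N}$ |

*Table 1: Approximation factors for MaxA-EFT with $n$ records and $N$ queries.*

**Contributions and Overview.**

- We prove that it is NP-hard to distinguish nearly perfect accuracy from Recall@$k$ at most $k/n+n/N^{1-\varepsilon}$ for all $k$ at once. This remains true under the magnitude and normalization constraints of NUDGE (Sec. 3.1).
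- We give an approximation algorithm that matches the resulting lower bounds (Sec. 3.2).

## 2 Preliminaries

**Notation.** We write $[s]=\{1,\dots,s\}$, and $\log$ has base 2. The $j$-th row of a matrix $W$ is $W_j$, and $\|\cdot\|$ is the Euclidean norm. Inputs are rational and written in binary.

**Retrieval.** An instance consists of data embeddings $D\in\mathbb Q^{n\times d}$, nonzero query embeddings $Q_1,\dots,Q_N\in\mathbb Q^d$, and ground-truth answers $Y_1,\dots,Y_N\in[n]$. Zero queries can be discarded, since fine-tuning has no effect on them.

**Fine-Tuning.** Fine-tuning chooses $\Delta\in\mathbb R^{n\times d}$ and replaces $D$ by $W=D+\Delta$. Define
$$\operatorname{rank}_i(W)=\big|\{j\in[n]: Q_i\cdot W_j\ge Q_i\cdot W_{Y_i}\}\big|,\qquad R_k(W)=\big|\{i\in[N]:\operatorname{rank}_i(W)\le k\}\big|.$$
Thus $R_k(W)/N$ is Recall@$k$. Ties count against the answer, so rank 1 is exactly the correctness condition of Zeighami et al. (2024).

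**Approximation.** Let $\mathrm{OPT}_k=\max_W R_k(W)$. An algorithm has factor $\rho$ if it always returns $W$ with $R_k(W)\ge \mathrm{OPT}_k/\rho$.

## 3 Approximating Non-Parametric Embedding Fine-Tuning

Sec. 3.1 states the hardness result and outlines its proof. Sec. 3.2 presents the algorithm. Complete proofs are in Appx. B.

### 3.1 Hardness of Approximation

**Problem 1 (MaxA-EFT and MaxR-EFT).** Given an instance and $k\in[n]$, MaxR-EFT asks for $\Delta$ maximizing $R_k(D+\Delta)$. MaxA-EFT is the case $k=1$.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and a function $n=n(N)$, computable in time $\mathrm{poly}(N)$, with $2\le n\le N^{1-\varepsilon}$ for all large $N$. For instances with $N$ queries, $n$ records and dimension $d\le N^\varepsilon$, it is NP-hard under deterministic reductions to distinguish the following cases.*

- *YES: some $W$ has $R_1(W)\ge(1-1/\log N)\,N$.*
- *NO: for every $W$ and every $k\in[n]$,*
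$$R_k(W)\le \frac{kN}{n}+nN^{\varepsilon}. \tag{1}$$

*Moreover, the rows of $D$ are unit vectors. In the YES case, for every $\gamma>0$, one can take $\|W_j\|=1$ and $\|\Delta_j\|\le\gamma$ for all $j$.*

The first term of (1) is the expected score of a random ranking. NDCG@$k$ and reciprocal rank are convex combinations of the quantities $R_{k'}/N$, so in the NO case they too exceed their random-ranking values by at most $n/N^{1-\varepsilon}$. The last part of the theorem shows that the constraints of NUDGE do not by themselves make accuracy easier to optimize.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and functions $k(N)\le n(N)\le\mathrm{poly}(N)$ computable in time $\mathrm{poly}(N)$. Let*
$$n_0=\min\{n,\lfloor\sqrt{kN}/N^{\varepsilon}\rfloor\},$$
*and suppose $n_0>k$ for all large $N$. Then MaxR-EFT is NP-hard to approximate within $(1-\varepsilon)n_0/k$. In particular, the hardness bounds in Table 1 hold.*

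**Reduction.** The queries form $M=\lfloor N/n\rfloor$ groups. Each group lies on a line and contains one query for each record. Along this line, each record's score is an affine function. If no two of these functions cross, the whole group sees one ranking, and at most $k$ of its queries have rank at most $k$.

Each group also encodes a test, which asks that certain linear forms vanish. A satisfying Label Cover assignment passes almost all tests, and it yields embeddings that answer every query in the corresponding groups.

**Counting Crossings.** In the NO case, any one pair of records crosses in few groups. This is not enough, since $p$ records form about $p^2$ pairs, and each pair could pass different tests. The main step is to show that *any $p$ records cross in at most $pN^{\varepsilon}$ groups in total*.

A crossing can arise in two ways. Either large terms in the query cancel, or the difference of the two embeddings almost passes the test. We control the first case by choosing coefficients whose exponents satisfy no short additive relation. We control the second by lifting the tests to a tensor power, which restricts the short cycles that crossing pairs can form. In both cases the count reduces to the number of edges in a graph of large girth. Random sampling of the records then turns the crossing bound into (1).

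### 3.2 A Matching Algorithm

**Theorem 2.** *For $k\le\min\{n,N/2\}$, MaxR-EFT has a deterministic polynomial-time approximation algorithm with factor $\min\{n/k,\sqrt{2N/k}\}$.*

The algorithm returns the best of three kinds of solutions. The first derandomizes a random ranking. The second serves only the $k$ most frequent answers. The third uses a matching to serve one query for as many records as possible. If an optimal solution serves few records, the second is good, and if it serves many, the third is good.

Theorem 2 also explains the second term of (1). Suppose it could be replaced by $n^{1-\delta}N^\varepsilon$ for a fixed $\delta\in(0,1)$ and every $\varepsilon$. At $n\approx N^{1/(2-\delta)}$ and small $\varepsilon$, the algorithm would then separate the two cases, giving P = NP.

## 4 Related Work

Zeighami et al. (2024) obtain NP-hardness from the maximum feasible subsystem problem. Amaldi and Kann (1995) gave a 2-approximation and APX-hardness for systems of inequalities. The closest earlier results are those of Feldman et al. (2009) and Guruswami and Raghavendra (2009), who show that halfspace agreement $1-\varepsilon$ is NP-hard to distinguish from $1/2+\varepsilon$. For $n=2$, Theorem 1 gives $1-1/\log N$ versus $1/2+2N^{\varepsilon-1}$.

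Other objectives have different thresholds. Maximizing the number of satisfied linear *equations* is hard within $N^{1-\varepsilon}$ under randomized reductions (Feige and Reichman, 2006). Song (2026) proves the same factor for the binary nearest codeword problem. By Theorem 2, such a factor is impossible for MaxA-EFT unless P = NP.

Two recent papers show that beating random guessing is hard in the statistical query model. Diakonikolas et al. (2025) treat multiclass linear classification with label noise, and Wikum et al. (2026) treat learning a query encoder for a frozen index. Munteanu et al. (2026) study how the running time of binary linear classification depends on the dimension.

Our proof borrows several ideas. Encoding Label Cover by sparse solutions of linear systems is due to Arora et al. (1997). Derandomizing gap amplification with extractors follows Zuckerman (2007). Our query groups generalize the replacement of an equation by two nearly opposite inequalities, as in Feldman et al. (2009). Examining a tensor one mode at a time is standard for product codes (see Dumer et al., 2003). The two sampling arguments adapt the blocking sets of Bodwin and Patel (2019) and the method of Clarkson and Shor (1989). The new ingredient is the explicit query family with a near-linear crossing bound (Lemma 3).

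## 5 Conclusion

Unless P = NP, the best polynomial-time factor for MaxA-EFT is $\min\{n,\sqrt N\}$, up to a factor $N^\varepsilon$ in general and up to $1+\varepsilon$ for $n\le N^{1/2-\varepsilon}$. These are worst-case bounds. The hard instances have coordinates with polynomially many bits, and we make no claim about instances with a large margin.

## A Appendix Overview

- Appx. B.1 gives the reduction and proves Theorem 1 from four lemmas.
- Appx. B.2 and B.3 prove Corollary 1 and Theorem 2.
- Appx. B.4 proves the lemmas.

## B Proofs

### B.1 Proof of Theorem 1

**Setup.** A Label Cover instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labeling. An instance of size $m$ has at most $m$ vertices, $m$ edges and $m$ labels. We use two published results.

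**Fact 1** (Dinur and Steurer, 2014, Corollary 1.4). *For every constant $c>0$, it is NP-hard to decide whether a Label Cover instance of size $m$ has value $1$ or value at most $(\log m)^{-c}$.*

Edge weights, if present, can be removed by replacing an edge of relative weight $\omega$ with $\lfloor\omega m^2\rfloor$ copies. This at most squares the size and doubles the value, which is absorbed by changing $c$.

**Fact 2** (Guruswami et al., 2009, a special case of their extractor theorem). *There is a constant $c_0$ such that, for all integers $\ell'\ge2\ell\ge2$, there is a map $\mathrm{Ext}:\{0,1\}^{\ell'}\times[s]\to\{0,1\}^{\ell}$ with $s\le(\ell')^{c_0}$, uniformly computable in polynomial time, with the following property. If the first argument is uniform on any set of at least $2^{2\ell}$ strings and the second is independent and uniform, then the output is within total variation distance $1/4$ of uniform.*

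Put $g=(\log m)^{c_0+3}$. We reduce from distinguishing value 1 from value at most $1/g$. We assume throughout that $m$ is large in terms of $\varepsilon$, since smaller instances can be solved directly. Set
$$r=\lceil3/\varepsilon\rceil,\qquad C=\lceil60r/\varepsilon\rceil,\qquad N=m^C,\qquad n=n(N),\qquad M=\lfloor N/n\rfloor,$$
$$\theta=\frac1{4m^2},\qquad K=m^{13}.$$

**Lemma 1 (Tests).** *In polynomial time one can construct an indexed family $\mathcal F$ of at most $3m^2$ linear forms and subsets $S_1,\dots,S_M\subseteq\mathcal F$ with the following properties. The forms have coefficients in $\{0,\pm1\}$ and act on $\mathbb R^h$, where $h\le m^2+1$ and one coordinate is called $x_0$.*

*(a) If the value is 1, there is $x$ with $x_0=1$ such that, for all but $M/\log^2m+K$ indices $i$, every $f\in S_i$ has $f(x)=0$.*

*(b) If the value is at most $1/g$, then every $x\in\mathbb R^h$ has a set $Z(x)\subseteq[M]$ with $|Z(x)|\le K$ such that, for each $i\notin Z(x)$, some $f\in S_i$ has $|f(x)|\ge\theta|x_0|$.*

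**Lemma 2 (Exponents).** *In polynomial time one can construct positive integers $\kappa_1,\dots,\kappa_M\le N^{O(r^2)}$ such that $\sum_{i\in I}\pm\kappa_i\neq0$ for every nonempty $I\subseteq[M]$ with $|I|\le2r$ and every choice of signs.*

**Construction.** The embedding space is $(\mathbb R^h)^{\otimes2r}\oplus\mathbb R\oplus\mathbb R$. Its dimension is $d=h^{2r}+2\le m^{6r}\le N^\varepsilon$. For a vector $w=(X,c,c')$ in this space, define
$$\lambda(w)=X_{0,\dots,0},\qquad F_0(w)=c.$$

Number the tuples in $\mathcal F^{2r}$ by $t=1,\dots,J$, and note that $J+1\le m^{6r}$. If the $t$-th tuple is $(f_1,\dots,f_{2r})$, put
$$F_t(w)=(f_1\otimes\dots\otimes f_{2r})(X).$$
Let $T_i\subseteq[J]$ be the set of tuples with *at least one* entry in $S_i$, and let $\tau_i=2^{N\kappa_i}$.

For $i\in[M]$ and $y\in[n]$, create a query with answer $y$ whose embedding $q_{i,y}$ is defined by
$$q_{i,y}\cdot w=y\,\lambda(w)+\sum_{t\in T_i\cup\{0\}}\tau_i^{\,t}F_t(w). \tag{2}$$
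The $n$ queries with first index $i$ form *group $i$*. Add $N-nM<n$ copies of any one query to bring the total to $N$. Finally, set $D_j=(0,0,1)$ for all $j$.

Every query is nonzero, because its coefficient on $c$ is 1. Its entries are integers with $O(NJ\max_i\kappa_i)$ bits. Since $r$ is constant, the construction takes polynomial time.

**YES Case.** Take $x$ from Lemma 1(a), and let
$$W_j^*=(2j\,x^{\otimes2r},\,-j^2,\,0).$$
If all forms in $S_i$ vanish at $x$, then $F_t(W_j^*)=0$ for all $t\in T_i$. For such $i$,
$$q_{i,y}\cdot W^*_j=2jy-j^2=y^2-(j-y)^2, \tag{3}$$
which is uniquely maximized at $j=y$. The number of queries answered incorrectly is therefore at most
$$n\Big(\frac{M}{\log^2m}+K\Big)+n\le\frac N{\log^2m}+(K+1)N^{1-\varepsilon}\le\frac N{\log N}.$$
The last step uses $N^\varepsilon\ge m^{60}$ and $\log N=C\log m$.

To meet the constraints, take a small $\xi>0$ and set
$$W_j=\xi W_j^*+\sqrt{1-\xi^2\|W_j^*\|^2}\,D_j.$$
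The queries are orthogonal to $D_j$, so no rank changes. Each $W_j$ is a unit vector, and $W_j\to D_j$ as $\xi\to0$.

**NO Case.** Fix any $W$. Say that records $j$ and $j'$ *cross in group $i$* if $q_{i,y}\cdot(W_j-W_{j'})$ is positive for some $y\in[n]$ and negative for another. Put $L=m^{20r}n^{1/r}$.

**Lemma 3 (Few crossings).** *Suppose the value is at most $1/g$. For every $P\subseteq[n]$, there are at most $L|P|$ groups in which some two members of $P$ cross.*

**Lemma 4 (From crossings to recall).** *Suppose the conclusion of Lemma 3 holds. Then, for every $k$, at most $kM+16Ln(1+\ln n)$ of the queries $q_{i,y}$ have rank at most $k$.*

Our parameters give $m^{20r}\le N^{\varepsilon/3}$ and $n^{1/r}\le N^{\varepsilon/3}$. Including the added copies,
$$R_k(W)\le kM+16N^{2\varepsilon/3}n(1+\ln n)+n\le\frac{kN}n+nN^\varepsilon.\qquad\blacksquare$$

### B.2 Proof of Corollary 1

We have $n_0^2\le kN^{1-2\varepsilon}$ and $k<n_0$, so $2\le n_0\le N^{1-2\varepsilon}$. Apply the construction above with $n_0$ records. Then add $n-n_0$ records with $D_j=(0,0,1)$ that are not the answer to any query.

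In the YES case, define $W_j^*$ by the same formula for all $j\in[n]$. Equation (3) still holds, so $\mathrm{OPT}_k\ge(1-1/\log N)N$.

In the NO case, additional records cannot improve any rank. Hence
$$\mathrm{OPT}_k\le \frac{kN}{n_0}+n_0N^\varepsilon\le(1+N^{-\varepsilon})\frac{kN}{n_0}.$$

The ratio of the two bounds exceeds $(1-\varepsilon)n_0/k$ for large $N$. Table 1 follows by taking $k=1$ and decreasing $\varepsilon$ as needed. $\blacksquare$

### B.3 Proof of Theorem 2

**Setup.** Choose $u$ with $Q_i\cdot u\ne0$ for all $i$. Some vector $(1,a,\dots,a^{d-1})$ with $a\in[Nd]$ works, since each query excludes at most $d-1$ values of $a$. The algorithm returns $\Delta=W-D$ for the best of the following candidates $W$.

**Cyclic Rankings.** For each $\sigma\in[n]$, set $W_j=((j+\sigma)\bmod n)\,u$. As $\sigma$ varies, the rank of each query takes every value in $[n]$ once. Some $\sigma$ therefore gives $R_k\ge kN/n$. This proves the factor $n/k$.

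**Frequent Answers.** Take the $k$ most frequent answers, and let $N_k$ be the number of queries with one of these answers. Give these $k$ records the embedding $u$ and all others the embedding $0$. Also try $-u$ in place of $u$. Each of the $N_k$ queries has rank $k$ under one of the two choices, so one choice gives $R_k\ge N_k/2$.

**Matching.** Call a set of queries *admissible* if their answers are distinct and at most $k$ of them lie on any one ray from the origin. A largest admissible set can be found by maximum flow, giving each answer capacity 1 and each ray capacity $k$. Let its size be $\mu$.

For each selected query $i$, require $Q_i\cdot W_{Y_i}>Q_i\cdot W_j$ for every $j$ that is not the answer of a selected query on the same ray. These inequalities are feasible. Indeed, by Cauchy–Schwarz they hold if $W_{Y_i}=Q_i/\|Q_i\|$ for the selected queries and all other rows are zero. After scaling they hold with slack 1, so linear programming finds a rational solution. This solution has $R_k\ge\mu$.

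**Approximation Factor.** Fix an optimal solution. Call a record *served* if it is the answer to a query of rank at most $k$, and choose one such query for each served record. Queries on one ray order the records identically, and at most $k$ records have rank at most $k$ in that order. The chosen queries are thus admissible, so at most $\mu$ records are served. It follows that
$$\mathrm{OPT}_k\le\max\{1,\mu/k\}\,N_k.$$

Let $A\ge\max\{\mu,N_k/2\}$ be the algorithm's score. If $\mu\le k$, then $\mathrm{OPT}_k/A\le2\le\sqrt{2N/k}$. Otherwise $\mathrm{OPT}_k\le2A^2/k$, and so $\mathrm{OPT}_k/A\le\sqrt{2\,\mathrm{OPT}_k/k}\le\sqrt{2N/k}$. $\blacksquare$

### B.4 Proof of Technical Lemmas

#### B.4.1 Proof of Lemma 1

**Forms.** Use the coordinate $x_0$ and one coordinate for each pair of a vertex and a label. The family $\mathcal F$ contains the *consistency forms*
$$x_0-\sum_{b\in\Sigma}x_{v,b}\quad(v\in V),\qquad x_{v,b}-\sum_{a:\,\pi_e(a)=b}x_{u,a}\quad(e=(u,v)\in E,\ b\in\Sigma),$$
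and the *sparsity forms* $f_{e,a}(x)=x_{u,a}$, one for each $e=(u,v)\in E$ and $a\in\Sigma$.

Suppose the value is 1. Let $x$ be the indicator vector of a satisfying labeling, with $x_0=1$. Then all consistency forms vanish, and exactly $|E|$ sparsity forms do not.

Suppose instead that the value is at most $1/g$, and fix any $x$. Call $f$ *large* if $|f(x)|\ge\theta|x_0|$. We claim that some consistency form is large or at least $g|E|$ sparsity forms are large.

The claim is trivial if $x_0=0$. Otherwise scale to $x_0=1$, and assume that no consistency form is large. Each $v\in V$ then has a label $b_v$ with $x_{v,b_v}\ge(1-\theta)/m\ge1/(2m)$. For each edge $e=(u,v)$,
$$\sum_{a:\,\pi_e(a)=b_v}x_{u,a}>\frac1{2m}-\theta\ge\frac1{4m}.$$
Hence the list $\Lambda_u=\{a:|x_{u,a}|\ge\theta\}$ contains a label $a$ with $\pi_e(a)=b_v$. Label each $v$ by $b_v$, and each non-isolated $u$ by a uniform member of $\Lambda_u$. By convexity,
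$$\frac1g\ \ge\ \frac1{|E|}\sum_{e=(u,v)}\frac1{|\Lambda_u|}\ \ge\ \frac{|E|}{\sum_{e=(u,v)}|\Lambda_u|}.$$
The last denominator is the number of large sparsity forms, which proves the claim.

**Bundles.** Let $q$ be a power of two with $m^2\le q<2m^2$. Identify the sparsity forms with distinct elements of $\mathbb F_q$. Choose a power $\rho$ of $1/2$ with $2\le\rho g|E|<4$. For large $m$ we have $1/q\le\rho\le1$, so we can fix $\Gamma\subseteq\mathbb F_q$ of size $\rho q$.

For $(\alpha,\beta)\in\mathbb F_q^2$, form a *bundle* consisting of all consistency forms and the sparsity forms $f$ with $\alpha f+\beta\in\Gamma$. There are $B=q^2=2^\ell\le4m^4$ bundles, which we index by $\{0,1\}^\ell$. A uniform bundle includes the sparsity forms pairwise independently, each with probability $\rho$.

If the value is 1, the fraction of bundles containing a form that is nonzero at the indicator vector is at most $\rho|E|<4/g$.

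If the value is at most $1/g$, then for every $x$ at least half of the bundles contain a large form. This is immediate if a consistency form is large. Otherwise the number of large forms in a uniform bundle has mean at least 2 and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $1/2$.

**Tests.** Apply Fact 2 with $\ell'=\max\{2\ell,\lceil\log M\rceil\}=O(\log m)$. For $(\omega,\sigma)\in\{0,1\}^{\ell'}\times\{0,1\}^\ell$, let $S_{\omega,\sigma}$ be the union of the bundles with indices $\mathrm{Ext}(\omega,a)\oplus\sigma$ for $a\in[s]$, where $\oplus$ is bitwise XOR. Let $S_1,\dots,S_M$ be the first $M$ of these sets in lexicographic order of $(\omega,\sigma)$.

For (a), fix $\omega$ and choose $\sigma$ uniformly. Each of the $s$ bundles is then uniform. So $S_{\omega,\sigma}$ contains a nonvanishing form with probability at most $4s/g\le1/\log^2m$. All but fewer than $B\le K$ of the $M$ tests belong to complete blocks with a common $\omega$, and (a) follows.

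For (b), fix $x$ and $\sigma$, and consider the strings $\omega$ for which $S_{\omega,\sigma}$ contains no large form. On these strings, every output of $\mathrm{Ext}$ lies in one set of density at most $1/2$. By Fact 2 there are fewer than $B^2$ such strings. Summing over $\sigma$ gives at most $B^3\le64m^{12}\le K$ exceptional tests. $\blacksquare$

#### B.4.2 Proof of Lemma 2

Let $H=4rM^{2r}$ and $\kappa_i=\sum_{l=0}^{2r-1}i^lH^l$. For signs $s_i\in\{\pm1\}$,
$$\sum_{i\in I}s_i\kappa_i=\sum_{l=0}^{2r-1}p_lH^l,\qquad\text{where } p_l=\sum_{i\in I}s_ii^l\ \text{ and }\ |p_l|<H.$$
Suppose this sum is zero. Then every $p_l$ is zero, since the first nonzero one would be divisible by $H$. But the vectors $(1,i,\dots,i^{2r-1})$ for at most $2r$ distinct values of $i$ are linearly independent, a contradiction. $\blacksquare$

#### B.4.3 Proof of Lemma 3

**Girth Bound.** We use the following standard bound, in which two parallel edges count as a cycle of length 2.

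> A loopless multigraph on $v$ vertices with no cycle of length at most $2r$ has at most $2v^{1+1/r}$ edges.

To see this, suppose there are more edges. Repeatedly deleting vertices of degree at most $v^{1/r}+1$ leaves a nonempty subgraph with minimum degree above $v^{1/r}+1$. From any of its vertices there are more than $v$ non-backtracking walks of length $r$. Their endpoints must be distinct, which is impossible.

**Setup.** Let $p=|P|$. For each group $i$ with a crossing in $P$, choose one crossing pair $j,j'\in P$, and put $w_i=W_j-W_{j'}$. By (2), $q_{i,y}\cdot w_i$ is an affine function of $y$ with slope $\lambda(w_i)$. It changes sign on $[1,n]$, so
$$\lambda(w_i)\ne0,\qquad\Big|\sum_{t\in T_i\cup\{0\}}\tau_i^{\,t}F_t(w_i)\Big|\le n|\lambda(w_i)|. \tag{4}$$
Let $\beta_i$ be the largest absolute value of a term in this sum. We count the groups in two cases.

**Case 1, $\beta_i>2n|\lambda(w_i)|$.** Let $t$ index a largest term. By (4), the sum of the other terms has absolute value greater than $\beta_i/2$. There are at most $J$ of them, so some $t'\ne t$ satisfies
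$$\tau_i^{\,t}|F_t(w_i)|=\beta_i,\qquad\frac{\beta_i}{2J}\le\tau_i^{\,t'}|F_{t'}(w_i)|\le\beta_i. \tag{5}$$
Fix the pair $(t,t')$, and consider the groups to which it was assigned.

Sort the distinct values $F_t(W_j)$ for $j\in P$. Call the intervals between consecutive values *$t$-gaps*; there are fewer than $p$ of them. The positive number $|F_t(w_i)|$ is the total length of the $t$-gaps between the two chosen records. If $G_i$ is a longest of these gaps, then its length satisfies
$$|G_i|\le|F_t(w_i)|\le n|G_i|.$$
Define a $t'$-gap $G_i'$ in the same way. By (5),
$$\frac1n\le\frac{\tau_i^{\,t}|G_i|}{\tau_i^{\,t'}|G_i'|}\le2Jn.$$
Taking logarithms gives
$$\Big|(t-t')N\kappa_i+\log|G_i|-\log|G'_i|\Big|\le\log(2Jn). \tag{6}$$

Form a bipartite multigraph with the $t$-gaps on one side, the $t'$-gaps on the other, and an edge $G_iG_i'$ for each group under consideration. Suppose it has a cycle with edge set $I$, where $|I|\le2r$. Add the expressions in (6) around the cycle with alternating signs. The logarithms of the gap lengths cancel, leaving
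$$N\,|t-t'|\,\Big|\sum_{i\in I}\pm\kappa_i\Big|\le2r\log(2Jn)<N.$$
The signed sum is an integer, so it must be zero. This contradicts Lemma 2.

By the girth bound, the multigraph has at most $2(2p)^{1+1/r}\le8p^{1+1/r}$ edges. Summing over $(t,t')$, at most $8(J+1)^2p^{1+1/r}$ groups fall under Case 1.

**Case 2, $\beta_i\le2n|\lambda(w_i)|$.** Since $\tau_i^{\,t}\ge2^N$ for $t\ge1$,
$$|F_t(w_i)|\le2n\,2^{-N}|\lambda(w_i)|\qquad\text{for all }t\in T_i. \tag{7}$$
Let $\mathcal G$ be the multigraph on $P$ with one edge for each such group, joining its chosen pair. We name each edge by the index of its group.

*Step 1: exceptional sets.* Fix an edge $i$, and let $X$ be the tensor part of $w_i$. For $0\le l<2r$ and $f_1,\dots,f_l\in\mathcal F$, define $x^{f_1,\dots,f_l}\in\mathbb R^h$ as follows. Apply $f_1,\dots,f_l$ to the first $l$ modes of $X$, leave mode $l+1$ free, and fix the index $0$ in all later modes.

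Let $Z_i$ be the union of the sets $Z(x^{f_1,\dots,f_l})$ from Lemma 1(b), over all these sequences. There are at most $2rJ$ sequences, so $|Z_i|\le z$, where $z=2rJK$.

We claim that for any $i_1,\dots,i_{2r}\in[M]\setminus Z_i$, with repetitions allowed,
$$\text{some } t\in T_{i_1}\cap\dots\cap T_{i_{2r}}\ \text{ satisfies }\ |F_t(w_i)|\ge\theta^{2r}|\lambda(w_i)|. \tag{8}$$
For $l=1,\dots,2r$ in turn, Lemma 1(b) lets us choose $f_l\in S_{i_l}$ with
$$\big|f_l(x^{f_1,\dots,f_{l-1}})\big|\ge\theta\,\big|x_0^{f_1,\dots,f_{l-1}}\big|.$$
For the empty sequence, the coordinate on the right is $\lambda(w_i)$. For $l<2r$, the left side equals $|x_0^{f_1,\dots,f_l}|$. For $l=2r$, it equals $|F_t(w_i)|$, where $t$ is the number of the tuple $(f_1,\dots,f_{2r})$. This tuple has an entry in each $S_{i_l}$, so $t$ lies in each $T_{i_l}$. Chaining the inequalities proves (8).

*Step 2: short cycles.* We claim that every cycle of $\mathcal G$ of length at most $2r$ contains distinct edges $i,i'$ with $i'\in Z_i$.

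Choose the edge $i$ on the cycle with the largest $|\lambda(w_i)|$, and suppose no other edge of the cycle is in $Z_i$. Apply (8) to the other edges, repeating one of them to obtain $2r$ indices. The resulting $t$ lies in $T_{i'}$ for every other edge $i'$. Also, $w_i$ is a signed sum of the vectors $w_{i'}$. So (7) and the choice of $i$ give
$$\theta^{2r}|\lambda(w_i)|\le|F_t(w_i)|\le\sum_{i'\neq i}|F_t(w_{i'})|\le4rn\,2^{-N}|\lambda(w_i)|.$$
This is impossible, because $\lambda(w_i)\neq0$ and $4rn\,2^{-N}<\theta^{2r}$ for large $m$.

*Step 3: sampling edges.* Mark each edge of $\mathcal G$ independently with probability $1/(2z)$. Keep a marked edge $i$ if no edge in $Z_i\setminus\{i\}$ is marked. By a union bound, each edge is kept with probability at least $1/(4z)$. By Step 2, the kept edges contain no cycle of length at most $2r$, so there are at most $2p^{1+1/r}$ of them. Taking expectations, $\mathcal G$ has at most $8zp^{1+1/r}$ edges.

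**Total.** The two cases together account for at most
$$8\big((J+1)^2+2rJK\big)p^{1+1/r}\le m^{20r}n^{1/r}p=Lp$$
groups, using $J+1\le m^{6r}$, $K=m^{13}$ and that $m$ is large. $\blacksquare$

#### B.4.4 Proof of Lemma 4

Fix $k$, and let $A_i$ be the set of $y\in[n]$ for which the query $q_{i,y}$ has rank at most $k$. We show that for every integer $b\ge1$,
$$\big|\{i:|A_i|\ge k+b\}\big|\le\frac{16Ln}{b}. \tag{9}$$

**Finding Crossings.** Fix $i$ with $|A_i|\ge k+b$. Order the records $j\in A_i$ by decreasing total score $\sum_yq_{i,y}\cdot W_j$, breaking ties arbitrarily.

Suppose $j$ precedes $j'$ and they do not cross in group $i$. Their score differences have a nonnegative sum and do not take both signs, so all of them are nonnegative. In particular, $j$ counts toward the rank of $q_{i,j'}$. That rank is at most $k$ and also counts $j'$ itself, so $j'$ has at most $k-1$ predecessors that it does not cross. The record in position $l$ therefore crosses at least $l-k$ others.

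Put $a=\lceil b/2\rceil$. Each of the $a$ records in positions $k+b-a+1,\dots,k+b$ crosses at least $b-a+1\ge a$ others in group $i$.

**Sampling Records.** Let $P_1$ and $P_2$ be independent random subsets of $[n]$, each containing every record independently with probability $1/a$. Put $P=P_1\cup P_2$.

With probability at least $1-(1-1/a)^a\ge1/2$, the set $P_1$ contains one of the $a$ records above. Given such a $P_1$, the set $P_2$ contains a record crossing it with probability at least $1/2$. Hence each group counted in (9) has a crossing in $P$ with probability at least $1/4$.

By Lemma 3, the expected number of groups with a crossing in $P$ is at most
$$L\,\mathbb E|P|\le \frac{2Ln}{a}\le\frac{4Ln}{b}.$$
This proves (9). Summing over $b$,
$$\sum_{i=1}^M|A_i|\le kM+\sum_{b=1}^n\big|\{i:|A_i|\ge k+b\}\big|\le kM+16Ln(1+\ln n).\qquad\blacksquare$$
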